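# Limits on the Size of Recurrent Networks Approximating Fading-Memory Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many weights a recurrent ReLU network (RNN) needs to approximate Lipschitz fading-memory systems to within $\epsilon$, at every time step and for every bounded input. Let $T$ be the memory length at accuracy $\epsilon$ and $P$ the number of input histories distinguishable at this accuracy. The metric-entropy-optimal RNNs of Pan, Hutter, and Bölcskei have more than $2^TP$ weights. For exponentially decaying memory, we show that the optimal number is $\Theta(\sqrt{P/T})$ if skip connections are allowed, and $\Theta(P/(LT\log P))$ for layered networks of every depth $2\le L\le P^{1/2-\gamma}$. The second law also holds for polynomially decaying memory, for most values of $\epsilon$. Feedforward networks acting on a delay line must be larger by factors of order $\sqrt T$ and $T$, respectively.

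## 1 Introduction

Metric entropy measures the number of bits needed to describe the members of a class to a given accuracy. Pan, Hutter, and Bölcskei [1] computed its growth for Lipschitz fading-memory (LFM) systems with exponentially (ELFM) and polynomially (PLFM) decaying memory. They also showed that RNNs attain this growth on a logarithmic, respectively doubly logarithmic, scale. In their RNNs the hidden state is a delay line, and a feedforward network computes each output from scratch.

We ask how far the number of weights can be reduced, and whether a better use of the recurrence helps. Unrolled over $T$ steps, an RNN is $T$ times as deep as its update map, so counting arguments leave room for a saving. It is not evident that the saving can be realized. The network owes an output at every step, cannot choose its inputs, and has only one step in which to react to the newest sample.

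We show that the saving can be realized in full. For ELFM systems, the least number of nonzero weights is of order

$$\sqrt{\frac PT}\quad\text{with skip connections},\qquad \frac{P}{LT\log P}\quad\text{for layered networks of depth }L.$$

Here $T$ is the memory length and $P-1$ is the entropy lower bound of [1], both defined in (2). The second result is in the network model of [1]. It includes RNNs with one hidden layer and extends to PLFM systems. No delay-line network attains either order.

Our networks store a table in weights of high precision and start reading it long before the output is due. For the square-root law, many consecutive outputs must share one reading operation. We achieve this by letting patterns in the input decide when a reading operation starts.

*Related work.* Storing many bits in one weight goes back to [2, 3]. This technique gives optimal rates for feedforward networks in fixed dimension [4, 5] and near-optimal memorization [6]. Our lower bounds combine the packing of [7] with the standard sign-pattern counts of [3, 8, 9]. The main contribution lies in the matching constructions.

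Apart from [1], the closest work is that of Jiao, Wang, and Yan [10], who obtain nearly optimal rates for deep RNNs on sequences of fixed length. They simulate a feedforward network, using width exponential and depth at least linear in that length, and they leave the power of shallow RNNs open. In [11, 12], running time serves as depth for an RNN that receives one static input. Turek et al. [13] trade depth for a delay of the output, which our setting does not permit.

We also borrow shifted grids from Kolmogorov [14], the averaging of partial derivatives of $\ell_\infty$-Lipschitz functions from Austin [15], and markers from finitary coding [16] and content-defined chunking [17].

*Organization of the paper.* Section 2 states the problem and Section 3 proves the lower bounds. Section 4 reduces approximation to the retrieval of a short code word. Sections 5 and 6 solve the retrieval problem for prescribed and unrestricted depth. Two routine proofs are deferred to the appendix.

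*Notation.* We write $\log=\log_2$, $\rho(y)=\max\{y,0\}$, and $\operatorname{cl}(y)=\rho(y)-\rho(y-1)$. Asymptotic statements refer to $\epsilon\to0$. Implied constants may depend on the system class and on the parameters $\gamma,\delta$ below, but not on $\epsilon$, $L$, or the individual system.

## 2 Problem setup and network size

### 2.1 Recurrent and delay-line networks

**Definition 2.1.** A *network* $\Phi$ consists of neurons arranged in hidden layers. Each neuron applies $\rho$ to an affine function of the inputs and of neurons in earlier layers. Each output is an affine function of inputs and neurons. The *size* of $\Phi$, or its number of weights, is the number of nonzero coefficients, biases included. We call $\Phi$ *layered of depth $L$* if $\Phi=W_L\circ\rho\circ\dots\circ\rho\circ W_1$ with affine maps $W_i$.

General networks may thus have skip connections. The networks of [1] are the layered ones.

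**Definition 2.2.** The RNN with update map $\Phi$ is given by $(y[t],h[t])=\Phi(x[t],h[t-1])$ for $t\ge0$, with $h[-1]=0$. A *delay-line network* is a system $y[t]=\Phi(x[t],\dots,x[t-m])$, where $m$ is arbitrary. In both cases the size is that of $\Phi$.

Since an intermediate result $y$ can be stored as $\rho(y)-\rho(-y)$, sizes add under composition, up to a constant factor. We repeatedly use three elementary operations.

- **Steps.** A function on the integers that changes its value $m$ times is computed by one hidden layer of size $O(m+1)$, through linear interpolation.
- **Gates.** Let $\Gamma(s,y)=\rho(K\operatorname{cl}(y/K)-K+Ks)$. Then $\Gamma(s,y)-\Gamma(s,-y)$ equals $y$ if $s=1$ and $|y|\le K$. If $s=0$, it equals $0$ for every real $y$.
- **Digits.** The leading digit of a $\lambda$-bit integer $V$ is $d=\operatorname{cl}(V-2^{\lambda-1}+1)$. Replacing $V$ by $2V-2^\lambda d$ and repeating extracts the digits at a cost of $O(1)$ weights each.

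### 2.2 Lipschitz fading-memory systems

**Definition 2.3 ([1]).** Fix $D>0$ and a non-increasing sequence $w[\ell]\in(0,1]$ tending to zero. The class $\mathcal G(w)$ consists of the time-invariant maps $G:[-D,D]^{\mathbb Z}\to\mathbb R^{\mathbb Z}$ with $G0=0$ and

$$|(Gx)[t]-(Gx')[t]|\le\sup_{\ell\ge0}w[\ell]\,|x[t-\ell]-x'[t-\ell]|.\tag{1}$$

The ELFM case is $w[\ell]=ae^{-b\ell}$ and the PLFM case is $w[\ell]=q(1+\ell)^{-p}$, where $a,q\in(0,1]$ and $b,p>0$.

A network *$\epsilon$-approximates* $G$ if $|y[t]-(Gx)[t]|\le\epsilon$ for all $t\ge0$ and all $x\in[-D,D]^{\mathbb Z}$ vanishing at negative times.

**Definition 2.4.** Let $M_*(\epsilon)$ be the least $M$ such that every $G\in\mathcal G(w)$ is $\epsilon$-approximated by an RNN of size at most $M$. Let $M_L(\epsilon)$ be the same quantity for layered update maps of depth $L$. Define $M_*^{\rm dl}(\epsilon)$ and $M_L^{\rm dl}(\epsilon)$ likewise for delay-line networks.

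The architecture may depend on $G$, and the weights are arbitrary real numbers. Our bounds are expressed through

$$\alpha_\ell=\frac{Dw[\ell]}{\epsilon},\qquad n_\ell=\lceil\alpha_\ell\rceil,\qquad T=|\{\ell\ge0:\alpha_\ell>1\}|,\qquad P=\prod_{\ell<T}n_\ell.\tag{2}$$

Note that $T\le\log P$. The metric entropy of $\mathcal G(w)$ is at least $P-1$ [1]. The RNNs of [1] contain one subnetwork for each point of a lattice with more than $2^TP$ points. As verified in Appendix A.1,

$$\text{ELFM:}\quad T=\lceil\sigma/b\rceil,\quad P=\Theta\big(e^{\sigma^2/(2b)+\sigma/2}\big),\quad\text{where }\sigma=\ln(aD/\epsilon),\tag{3}$$

$$\text{PLFM:}\quad T=\lceil(qD/\epsilon)^{1/p}\rceil-1,\quad\log P=\Theta(T).\tag{4}$$

## 3 Lower bounds for LFM systems

We use the following consequence of Warren's theorem [18, Theorem 8.3]. For $m$ real polynomials $f_i$ of degree at most $d\ge1$ in $M$ variables, the vector $(\mathbb 1[f_i>0])_{i\le m}$ takes at most $(12md)^M$ values.

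**Theorem 3.1.** *There are universal constants $c,P_0>0$ such that, for every $w$, every $\epsilon$ with $P\ge P_0$, and every $2\le L\le P$,*

$$M_*(\epsilon)\ge c\sqrt{\frac PT},\qquad M_L(\epsilon)\ge\frac{cP}{LT\log P},\qquad M_*^{\rm dl}(\epsilon)\ge c\sqrt P,\qquad M_L^{\rm dl}(\epsilon)\ge\frac{cP}{L\log P}.$$

*Proof. Step 1: Test signals.* Consider the $P$ signals supported on $\{0,\dots,T-1\}$ for which each $x[T-1-\ell]$ is one of $n_\ell$ equally spaced values from $-D$ to $D$. Since $n_\ell-1<\alpha_\ell$, there is an $\epsilon_1>\epsilon$ such that their histories at time $T-1$ have mutual distances greater than $2\epsilon_1$ in the weighted norm of (1). Keep $P-1$ of them at distance greater than $\epsilon_1$ from zero.

Assign arbitrary values $\pm\epsilon_1$ to these histories, and the value $0$ to the zero history. This function is $1$-Lipschitz. It extends to all histories by McShane's theorem, and hence defines a member of $\mathcal G(w)$. The approximating networks must therefore produce all $2^{P-1}$ sign patterns on the test signals at time $T-1$.

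*Step 2: Counting.* Suppose that size $M$ suffices. We may assume $1\le M<P$. Delete all neurons and state coordinates whose defining affine function is zero, so that at most $M$ remain. In a delay line, delete the samples of lag at least $T$, which vanish on the test signals. This leaves at most $(M+T+2)^{4M}$ architectures, each with at most $M$ real parameters.

Fix an architecture and unroll it up to time $T-1$. The result has at most $U$ neurons, where $U=TM$ for RNNs and $U=M$ for delay lines. Given a test signal and the activation pattern of the preceding neurons, each preactivation is a polynomial in the parameters of degree at most $T(M+1)\le P^2$. The same holds for the output. At most $P2^{U+1}$ polynomials arise, and their signs determine the signs of all outputs. The architecture thus produces at most $(24P^32^U)^M$ patterns. Consequently $P=O(MU+M\log P)$, which gives both square-root bounds.

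For depth $L$, the unrolled neurons and the output form at most $\Delta$ levels, where $\Delta=TL$ for RNNs and $\Delta=L$ for delay lines. Once the signs on all earlier levels are fixed for all test signals, the next level involves at most $P^2$ polynomials. There are hence at most $(12P^4)^{M\Delta}$ patterns. This gives $P=O(M\Delta\log P)$ and the remaining two bounds. ∎

## 4 Approximating LFM systems from local codes

From now on $w$ is an ELFM or PLFM weight and $\epsilon$ is sufficiently small. Fix $\delta\in(0,1/8]$, let $k$ be the power of two in $(\delta T/2,\delta T]$, and put $\eta=1/(8T)$. Define

$$\begin{aligned}\text{ELFM:}&\quad I=\{0,\dots,k-1\},&&m_\ell=n_\ell+1,\\ \text{PLFM:}&\quad I=\{0,\dots,k-1\}\cup\{T-\lceil\log T\rceil,\dots,T-1\},&&m_\ell=n_\ell,\end{aligned}$$

and

$$J=\{0,\dots,T-1\}\setminus I,\qquad R=\prod_{\ell\in I}m_\ell,\qquad N=\prod_{\ell\in J}n_\ell.$$

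The samples with lags in $J$ are known $k$ steps in advance. They will select one of $N$ code words, which describes how the output depends on the samples with lags in $I$.

**Lemma 4.1.** *We have $NR=\Theta(P)$, $\log R=\Theta(\log P)$, and $T+n_0=R^{o(1)}$. For every $\gamma>0$, a sufficiently small $\delta$ gives $R\le P^\gamma$. In the ELFM case,*

$$e^{b(T-1-\ell)}<\alpha_\ell\le e^{b(T-\ell)}\qquad\text{and}\qquad\ln R\ge bkT/2.\tag{5}$$

*Proof.* See Appendix A.1. ∎

We call a network *small* if its size is $R^{O(1)}$ with a universal exponent. By Lemma 4.1, small networks become negligible once $\delta$ is small.

### 4.1 Local codes

Fix $G\in\mathcal G(w)$. For an input $x$ and a time $t$, write

$$u[t]=\frac{x[t]+D}{2D},\qquad z_\ell=\alpha_\ell u[t-\ell]\quad(\ell<T),\qquad y^*=\frac{(Gx)[t]}{2\epsilon}.$$

Let $f(z)$ be the value of $y^*$ when all samples of lag at least $T$ are set to zero. Extend $f$ from $\prod_\ell[0,\alpha_\ell]$ to $\mathbb R^T$ by coordinatewise projection. By (1), $f$ is $1$-Lipschitz for $\|\cdot\|_\infty$, satisfies $|f|\le\alpha_0/2$, and obeys

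$$|f(z')-y^*|\le\max\{\|z'-z\|_\infty,\tfrac12\}\qquad(z'\in\mathbb R^T).\tag{6}$$

A *cell* is an index $\mu\in\prod_{\ell\in J}\{0,\dots,n_\ell-1\}$. We put

$$Q_\mu=\prod_{\ell\in J}\big([\mu_\ell,\mu_\ell+1+\eta]\cap[0,\alpha_\ell]\big),\qquad\Xi=\prod_{\ell\in I}\{0,\dots,m_\ell-1\}.$$

We need function values of precision $\eta$. Plain difference coding would spend about $\log T$ bits on each of them. The next lemma spends a bounded number.

**Lemma 4.2.** *There are $\Lambda=O(R)$, words $c(\mu)\in\{0,1\}^\Lambda$, and a small network of bounded depth with the following property. The network maps $c(\mu)$ to offsets $\theta_\ell\in[0,m_\ell-n_\ell]$, $\ell\in I$, and values $v_\xi\in[-\alpha_0,\alpha_0]$, $\xi\in\Xi$, such that $|v_\xi-y^*|\le\frac12+3\eta$ whenever*

$$z_J\in Q_\mu\qquad\text{and}\qquad\xi_\ell\le z_\ell+\theta_\ell\le\xi_\ell+1+\eta\quad(\ell\in I).\tag{7}$$

*Proof.* Let $g$ be the function on $\mathbb R^I$ obtained from $f$ by setting $z_\ell=\mu_\ell+\frac12$ for $\ell\in J$.

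Given an ordering $\ell_1,\ell_2,\dots$ of $I$, traverse $\Xi$ back and forth as in [1], with $\ell_1$ varying fastest. Each step changes one coordinate by one. For each $h$, fewer than $R/(m_{\ell_1}\cdots m_{\ell_h})$ steps have a direction outside $\{\ell_1,\dots,\ell_h\}$.

*Step 1: We choose sample points $\bar z_\xi$ and an ordering for which $g(\bar z_\xi)$ has total variation $O(R/T)$ along the traversal.*

In the ELFM case, take $\bar z_{\xi,\ell}=\xi_\ell+\frac12-\vartheta_\ell$ with $\vartheta$ uniformly distributed on $[0,1]^I$. Let $E_j$ be the sum of $|g(\bar z_{\xi+e_j})-g(\bar z_\xi)|$ over all edges of $\Xi$ in direction $j$. The box $\Omega=\prod_{\ell\in I}[-\frac12,m_\ell-\frac12]$ has volume $R$. Integration along the edges gives

$$\mathbb E\,E_j\le\int_\Omega|\partial_jg|.$$

Since $g$ is $1$-Lipschitz for $\|\cdot\|_\infty$, we have $\sum_j|\partial_jg|\le1$ almost everywhere. Hence $E_j\le R/k$ for some $\vartheta$ and $j$. Put this $j$ first and the other coordinates in increasing order. Fewer than $R/m_j\le R/T$ steps have another direction, and each contributes at most $1$.

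In the PLFM case, take $\vartheta=0$ and $\bar z_{\xi,\ell}=\min\{\xi_\ell+\frac12,\alpha_\ell-\frac12\}$. Choose a fixed ordering with $\ell_h=T-h$ for $h\le\lceil\log T\rceil$. By (4),

$$1<\alpha_{T-h}\le\Big(\frac{T+1}{T-h+1}\Big)^p=1+O(h/T).$$

Thus $m_{T-h}=2$, and the at most $2^{1-h}R$ steps in direction $T-h$ have length $O(h/T)$. They contribute $O(R/T)$ in total. There are at most $R/T$ other steps, each of length at most $1$.

*Step 2: Encoding.* Put $v_\xi=\eta\lfloor g(\bar z_\xi)/\eta\rfloor$ and $\theta_\ell=\eta\lfloor\vartheta_\ell/\eta\rfloor$. Under (7), the point $z$ is within $\frac12+2\eta$ of $(\bar z_\xi,\mu+\frac12)$. The error bound therefore follows from (6).

Follow the traversal, starting from the value zero. Write each increment of $v_\xi/\eta$ in unary with the symbols $+$ and $-$, followed by a separator. By Step 1, this takes at most $\alpha_0/\eta+O(R/(T\eta))+2R=O(R)$ symbols. Pad with separators to a common length, and represent each symbol by three indicator bits. Append indicator vectors for $\ell_1$ and for the integers $\theta_\ell/\eta$, which takes $O(T^2)$ bits. The result is $c(\mu)$.

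*Step 3: Decoding.* The $h$-th value is $\eta$ times the signed count of the symbols $\pm$ that are preceded by fewer than $h$ separators. The number of separators before a given position is linear in the bits. Steps and gates therefore compute all values in bounded depth and size $R^{O(1)}$. Further gates arrange them according to $\ell_1$. The offsets are linear in the bits. ∎

### 4.2 Quantization and read-out

A continuous network cannot assign a cell to every input. We use $T$ slightly shifted quantizers, at least one of which succeeds.

**Lemma 4.3.** *A small network of bounded depth maps $z_J$ to vectors $\mu^i\in\prod_{\ell\in J}[0,n_\ell-1]$ and numbers $\omega_i\in[0,1]$, $0\le i<T$, such that:*

1. *$\omega_i=1$ for some $i$;*
2. *if $\omega_i>0$, then $\mu^i$ is a cell and $z_J\in Q_{\mu^i}$;*
3. *if $i<i'$ and $\omega_i,\omega_{i'}>0$, then $\mu^i-\mu^{i'}\in\{0,1\}^J$.*

*Proof.* Let $\eta'=\eta/(3T)$ and

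$$\mu^i_\ell=\sum_{j=1}^{n_\ell-1}\operatorname{cl}\Big(\frac{z_\ell-j}{\eta'}-3i-1\Big).$$

Let $\pi_i$ be a sum of trapezoids, one for each $1\le j<n_0$. The $j$-th trapezoid equals $1$ on $j+\eta'[3i+1,3i+2]$ and vanishes outside $j+\eta'(3i,3i+3)$. Put $\omega_i=\rho(1-\sum_{\ell\in J}\pi_i(z_\ell))$.

Each $z_\ell$ makes at most one $\pi_i$ positive, and $|J|<T$. This proves the first claim. If $\omega_i>0$, every summand defining $\mu^i$ is $0$ or $1$. The other claims follow because the $j$-th thresholds lie in $[j,j+\eta]$ and increase with $i$. ∎

A *channel* is a pair $(s_\nu,c_\nu)\in[0,1]\times\mathbb R^\Lambda$. We call a family of channels *valid* if some $s_\nu$ equals $1$, and if $s_\nu>0$ implies that $c_\nu=c(\mu)$ for a cell with $z_J\in Q_\mu$. When $s_\nu=0$, the vector $c_\nu$ is arbitrary.

**Lemma 4.4.** *There is a small network that, given $z_I$ and a valid family of at most $2R$ channels, outputs a number within $(1+1/T)\epsilon$ of $(Gx)[t]$. It has $|I|/2+O(1)$ hidden layers, and only the last $\ell+1$ of them read $z_\ell$.*

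*Proof.* Decode every channel by Lemma 4.2. Clip the offsets $\theta_{\nu,\ell}$ to $[0,1]$ and the values $v_{\nu,\xi}$ to $[-\alpha_0,\alpha_0]$. The numbers

$$\lambda_\nu=\operatorname{cl}\Big(\sum_{\nu'\le\nu}s_{\nu'}\Big)-\operatorname{cl}\Big(\sum_{\nu'<\nu}s_{\nu'}\Big)$$

are nonnegative, sum to one, and vanish when $s_\nu=0$.

For $\ell\in I$, let $\phi_{\ell,0}=1$, $\phi_{\ell,m_\ell}=0$, and $\phi_{\ell,j}(y)=\operatorname{cl}((y-j)/\eta)$ for $0<j<m_\ell$. The functions $\psi_{\ell,j}=\phi_{\ell,j}-\phi_{\ell,j+1}$ form a partition of unity. On $[0,m_\ell]$, the function $\psi_{\ell,j}$ vanishes outside $[j,j+1+\eta]$. Hence

$$\hat y=\sum_\nu\sum_{\xi\in\Xi}\lambda_\nu v_{\nu,\xi}\prod_{\ell\in I}\psi_{\ell,\xi_\ell}(z_\ell+\theta_{\nu,\ell})$$

is a convex combination of values for which (7) holds. It follows that $|\hat y-y^*|\le\frac12+3\eta$.

To evaluate $\hat y$, first form the table of products $\lambda_\nu v_{\nu,\xi}$. Group the lags in $I$ into consecutive pairs, starting with the smallest. Sum out one pair per layer, the oldest pair (or single lag) first, by the rule

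$$V'(\dots)=\sum_{j,j'}\psi_{\ell,j}(z_\ell+\theta_{\nu,\ell})\,\psi_{\ell',j'}(z_{\ell'}+\theta_{\nu,\ell'})\,V(\dots,j,j').$$

The output then sums over $\nu$. Each initial product and each summand is a function of at most three variables in $[-R,R]$, with supremum and Lipschitz constant at most $R^2$. By Lemma A.1, one small hidden layer approximates it to within $R^{-5}$.

The rule takes convex combinations, so it does not amplify earlier errors. The total error is at most $2R(T+1)R^{-4}\le\eta$. In particular, all computed table entries remain in $[-R,R]$. After multiplication by $2\epsilon$, the error is at most $(1+8\eta)\epsilon=(1+1/T)\epsilon$. Finally, $z_\ell$ is read within the last $\lfloor\ell/2\rfloor+1$ layers. ∎

It remains to supply valid channels at every time step.

## 5 Optimal RNNs of prescribed depth

We first show that an RNN of depth $L$ can evaluate a much deeper network without output delay, provided that recent samples enter late.

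**Lemma 5.1.** *Consider a network of size $M$ with inputs $x[t],\dots,x[t-T+1]$. Suppose that each hidden layer reads only the preceding layer and the inputs, and that the output reads only the last hidden layer. Suppose also that only the last $(\ell+1)(L-1)$ hidden layers read $x[t-\ell]$. Then a layered RNN of depth $L$ and size $O(M+TL)$ has the same output for all $t\ge0$ and all admissible inputs.*

*Proof.* We may assume that there are at most $M$ neurons. Cut the hidden layers into segments of $L-1$ layers, numbered $0,1,\dots$ from the output. Pad the earliest segment with empty layers. Segment $s$ reads only samples of lag at least $s$, so its part in computing the output at time $t$ can be done at time $t-s$.

Place all segments side by side in the update map. The state holds the last $T$ samples and the last layer of each segment. The samples pass through the hidden layers as $\rho(x+D)$. This takes $O(M+TL)$ weights.

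The recurrence is correct if it has been running since $t=-\infty$. While the input is zero, its state is a constant vector $h^*$. Using $h-h^*$ as the state gives the required zero initial state and changes only $O(M+T)$ biases. ∎

The next lemma is the usual bit-extraction construction [3].

**Lemma 5.2.** *There is a universal $C_0$ with the following property. For all positive integers $N',S,B$, every function $\{0,\dots,N'-1\}\to\{0,1\}$ is computed by a layered network with at most $C_0S$ hidden layers and size $O(N'/(SB)+SB2^B)$.*

*Proof.* Cut the table of values into blocks of $SB$ bits. Steps map an address to its block, represented as an integer, and to the first address of that block. This costs $O(N'/(SB)+1)$ weights, and a subtraction gives the position within the block.

Now perform $S$ stages. Each stage computes the leading $B$ digits, which are step functions with fewer than $2^B$ jumps. It adds a digit to an accumulator if its position is the requested one, and then shifts the block by $B$ places. A stage has bounded depth and size $O(B2^B)$, and passes three numbers to the next stage. ∎

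**Theorem 5.3.** *Let $w$ be an ELFM or PLFM weight and let $0<\gamma<1/2$. Uniformly for $2\le L\le P^{1/2-\gamma}$,*

$$M_L\big((1+1/T)\epsilon\big)=O\Big(\frac{P}{LT\log P}\Big).$$

*Proof.* Giving each quantizer its own table would cost a factor of $T$. We instead split one table so that different requests go to different parts.

*Step 1: Coloring the cells.* Let $J_0$ consist of $\lceil\log T\rceil$ elements of $J$, and put $U=\prod_{\ell\in J_0}n_\ell$. Then $T\le U\le R$. Let $A_0(\mu)\in[0,U)$ and $A(\mu)\in[0,N/U)$ be the mixed-radix indices of $\mu_{J_0}$ and $\mu_{J\setminus J_0}$. Both are linear in $\mu$. Define the *color* of $\mu$ as the residue modulo $2U$ of

$$\chi(\mu)=A_0(\mu)+\sum_{\ell\in J\setminus J_0}\mu_\ell.$$

A cell is determined by its color and its address $A(\mu)$. Moreover, if $\mu-\mu'\in\{0,1\}^J\setminus\{0\}$, then $0<\chi(\mu)-\chi(\mu')<U+T\le2U$. By Lemma 4.3, two quantizers with $\omega_i,\omega_{i'}>0$ that report the same color therefore report the same cell.

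*Step 2: Routing.* A step function of $\chi(\mu^i)$ gives a number $e_{i\nu}\in[0,1]$ which, when $\omega_i>0$, indicates whether $\mu^i$ has color $\nu$. Put

$$s_\nu=\max_i\rho(2\omega_i+e_{i\nu}-2),\qquad \hat A_\nu=\max_i\rho\big(A(\mu^i)-N(1-e_{i\nu})-N\rho(1-2\omega_i)\big).$$

A small network of depth $O(\log T)$ computes these quantities. Some $s_\nu$ equals $1$.

If $s_\nu>0$, some quantizer with $\omega_i>1/2$ reports a cell $\mu$ of color $\nu$. Its term in $\hat A_\nu$ is $A(\mu)$. Terms with $\omega_i=0$ or with another color vanish. By Step 1, all other terms are at most $A(\mu)$. Hence $\hat A_\nu=A(\mu)$.

*Step 3: Retrieval.* Put $S=\lfloor k(L-1)/(4C_0)\rfloor$ and $B=\lceil\log R\rceil$. For each color $\nu$ and each of the $\Lambda$ bit positions, apply Lemma 5.2 to the table that maps $A(\mu)$ to this bit of $c(\mu)$, for the cells $\mu$ of color $\nu$. Unused entries are zero. Evaluating these networks at $\hat A_\nu$ gives a vector $c_\nu$, and the channels $(s_\nu,c_\nu)$ are valid by Step 2. Feed them into the network of Lemma 4.4.

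*Step 4: Depth and size.* The number of hidden layers is at most

$$k(L-1)/4+k/2+O(\log T)\le k(L-1).$$

All lags in $J$ are at least $k$, so they meet the timing condition of Lemma 5.1. The lags in $I$ meet it by Lemma 4.4.

The retrieval networks are layered. All other neurons are $R^{O(1)}$ in number, so copying their values from layer to layer costs $TLR^{O(1)}$ weights. Lemma 5.1 now gives an RNN of size

$$O\Big(2U\Lambda\cdot\frac{N/U}{SB}\Big)+TLR^{O(1)}=O\Big(\frac{P}{LT\log P}\Big)+TLR^{O(1)}.$$

Choose $\delta$ so that the factor $R^{O(1)}$ is at most $P^\gamma$. Since $L^2\le P^{1-2\gamma}$ and $T\le\log P$, the first term dominates. ∎

**Corollary 5.4.** *For ELFM systems, uniformly for $2\le L\le P^{1/2-\gamma}$,*

$$M_L(\epsilon)=\Theta\Big(\frac{P}{LT\log P}\Big).$$

*For PLFM systems and every $\zeta>0$, the same holds, with constants depending on $\zeta$, outside an exceptional set of accuracies. This set has $d\epsilon/\epsilon$-measure at most $\zeta$ in each interval $[\epsilon_0/e,\epsilon_0]$ with $\epsilon_0$ small.*

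*Proof.* The lower bound is Theorem 3.1. For the upper bound, apply Theorem 5.3 at $\epsilon'=\epsilon/(1+1/T(\epsilon))$. Since $T(\epsilon')\ge T(\epsilon)$, the resulting error is at most $\epsilon$. It suffices to show that $P(\epsilon')=O(P(\epsilon))$.

In the ELFM case this follows from (3), because $\sigma$ changes by $O(1/\sigma)$.

In the PLFM case, put $H(s)=\log P(e^{-s})$, $s_0=\ln(1/\epsilon_0)$, and $h=1/T(\epsilon_0)$. The function $H$ is non-decreasing, so (4) gives

$$\int_{s_0}^{s_0+1}\big(H(s+h)-H(s)\big)\,ds\le hH(s_0+1+h)=O(1).$$

At $\epsilon=e^{-s}$, the integrand is at least $\log(P(\epsilon')/P(\epsilon))$. Markov's inequality completes the proof. ∎

## 6 Optimal RNNs of unrestricted depth

In this section $w$ is an ELFM weight. At size $\sqrt{P/T}$, extracting digits costs as much as storing them. We can no longer start a new retrieval at every step, as the pipeline of Section 5 does. We could start one every $k$ steps according to a clock, but a separate table for each phase of the clock would cancel the gain. We therefore let the cell itself determine when its retrieval starts, so that each code word is stored once.

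### 6.1 Reading a file over several time steps

A *sheet* is a word of $\Sigma$ bits whose header specifies the endpoints of an interval of nonnegative integers. A *file* is a list of $F$ sheets with disjoint, increasing intervals. The *answer* to an integer key $\kappa$ is the sheet whose interval contains $\kappa$, viewed as an integer. It is zero if there is no such sheet. For $r=1$, the following lemma is close to the construction in [6].

**Lemma 6.1.** *For every file and every positive integer $r$, there are networks $\mathrm{Load}$ and $\mathrm{Scan}$ of size $O(\sqrt{F\Sigma/r}+\Sigma)$ with the following property. After $r$ applications of $\mathrm{Scan}$ to the triple $(\kappa,\mathrm{Load}(\kappa),0)$, the third entry is the answer to $\kappa$.*

*Proof.* Assume $F\ge1$ and put $S=\lceil\sqrt{F/(r\Sigma)}\rceil$. Concatenate the sheets into volumes of $rS$ consecutive sheets, padding the last volume with zeros. Load is a step function that returns the volume responsible for $\kappa$, as an integer. Its size is $O(F/(rS)+1)$.

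Scan acts on $(\kappa,V,Y)$. It extracts and removes the first $S\Sigma$ digits of $V$, and compares $\kappa$ with each of the $S$ headers. A gate adds the matching sheet, if any, to $Y$. This takes $O(S\Sigma)$ weights. After $r$ applications the whole volume has been read. ∎

### 6.2 Markers and keys

Let $\beta_\ell=\max\{0,\lfloor\log(\alpha_\ell/T^5)\rfloor\}$. This sequence is non-increasing, and $2^{\beta_\ell}\ge2k$ for $\ell\le4k$ by (5). For $\ell\in J$, the *walls* in coordinate $\ell$ are the hyperplanes on which $z_\ell/\alpha_\ell\in2^{-\beta_\ell}\mathbb Z\cap(0,1)$. Call a cell $\mu$ *interior* if $Q_\mu$ meets no wall.

Suppose that $z_J\in Q_\mu$ with $\mu$ interior. Then, for $\ell\in J$, the first $\beta_\ell$ binary digits of $u[t-\ell]$ depend only on $\mu$, with the convention $1=0.11\ldots$. They are computed exactly by iterating

$$d=\operatorname{cl}\big((u-\tfrac12)/\zeta_0\big),\qquad u\leftarrow2u-d.\tag{8}$$

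Here $\zeta_0>0$ is the least distance, in the variables $z_\ell/\alpha_\ell$, between a wall and an interior $Q_\mu$.

**Definition 6.2.** For $r\in\{1,2,4,\dots,k\}$, a time $\tau$ is an *$r$-marker* if

$$u[\tau]<\frac1{2r}\qquad\text{and}\qquad u[\tau-h]\ge\frac1{2r}\quad(0<h<r).$$

The *key* $\kappa[\tau]$ is the integer obtained by concatenating the first $\beta_{3k+h}$ digits of $u[\tau-h]$, for $0\le h<T-3k$.

Two $r$-markers are at least $r$ steps apart. Now let $2k\le j<3k$. An interior cell containing $z_J$ determines whether $t-j$ is an $r$-marker. It also determines $\kappa[t-j]$, because $\beta_{3k+h}\le\beta_{j+h}$.

Call a cell *good* if it is interior and has an $r$-marker at some lag in $[2k,3k)$ for some $r$. Call it *bad* otherwise. For a good cell, let $r(\mu)$ be the largest such $r$. Let $j(\mu)$ be the smallest lag in $[2k,3k)$ carrying an $r(\mu)$-marker, and let $\kappa(\mu)$ be the key at this marker.

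**Lemma 6.3.**

1. *The number $N_r$ of good cells with $r(\mu)=r$ is at most $2N(3/4)^{k/(4r)}$.*
2. *The number of bad cells is $O(N/T^4)$.*
3. *At most $R^7$ good cells have the same key.*

*Proof.* First suppose that the samples $u[t-\ell]$ are independent and uniform on $[0,1]$. Divide the lags in $[2k,3k)$ into $k/r$ blocks of length $r$. A block contains at most one $r$-marker, so it contains one with probability

$$r\cdot\frac1{2r}\Big(1-\frac1{2r}\Big)^{r-1}\ge\frac14.$$

These events are independent for alternate blocks. The probability of having no $r$-marker is therefore at most $(3/4)^{k/(2r)}$.

This event depends only on the first $\log(2k)$ digits of the $2k$ samples with lags in $[2k,4k)$. By (5), the number of interior cells with a given pattern of these digits is at most

$$N\prod_{\ell=2k}^{4k-1}\frac{\alpha_\ell/(2k)+1}{n_\ell}\le2N(2k)^{-2k}.$$

Hence at most $2N(3/4)^{k/(2r)}$ interior cells have no $r$-marker at a lag in $[2k,3k)$. A cell with $r(\mu)=r<k$ has no $2r$-marker there. This proves the first claim, which is trivial for $r=k$.

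Coordinate $\ell$ has at most $\alpha_\ell/T^5$ walls, and each meets at most two of the intervals $[\mu_\ell,\mu_\ell+1+\eta]$. At most $2N/T^4$ cells thus fail to be interior. At most $2N(3/4)^{k/2}$ interior cells have no $1$-marker. This proves the second claim.

For the third claim, fix the key and one of the $k$ possible values of $j(\mu)=j$. For $0\le h<T-3k$, the key confines $\mu_{j+h}$ to an interval of length

$$\alpha_{j+h}2^{-\beta_{3k+h}}\le2T^5\frac{\alpha_{j+h}}{\alpha_{3k+h}}\le2T^5e^{bk}.$$

Each of the other $2k$ coordinates has at most $2e^{bT}$ values. By (5), the number of cells is at most

$$k\,(3T^5e^{bk})^T(2e^{bT})^{2k}=e^{3bkT+O(T\log T)}\le R^7.\qquad∎$$

### 6.3 The square-root law

**Theorem 6.4.** *For ELFM systems, $M_*(\epsilon)=\Theta(\sqrt{P/T})$. Explicitly,*

$$M_*(\epsilon)=\Theta\left(\frac{(aD/\epsilon)^{\frac14+\frac{\ln(aD/\epsilon)}{4b}}}{\sqrt{\ln(1/\epsilon)}}\right).$$

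*Proof.* The lower bound is Theorem 3.1, and the explicit form follows from (3). As in Corollary 5.4, it suffices to achieve error $(1+1/T)\epsilon$ with $O(\sqrt{P/T})$ weights.

*Step 1: The files.* The *record* of a cell $\mu$ consists of a bit $1$, the mixed-radix index of $\mu$ in binary, and $c(\mu)$. All records have the same length $O(R)$.

For each $r$, sort the records of the good cells with $r(\mu)=r$ by key. Divide this list into groups without separating equal keys, closing a group as soon as it has at least $R^7$ records. By Lemma 6.3, no group has more than $2R^7$ records. Pad each group with zeros to this length, and prepend its smallest and largest keys, which have $O(T^2)$ bits. The resulting sheets form the *$r$-th file*. It satisfies

$$\Sigma=O(R^8),\qquad F\Sigma=O(N_rR+R^8).$$

The *backup file* has one sheet for each bad cell. This sheet contains the record of the cell, and its interval consists of the index of the cell alone. For this file, $\Sigma=O(R)$ and $F\Sigma=O(P/T^4)$.

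*Step 2: The recurrence.* The state holds the last $T$ samples. For each $r$, it also holds a triple $(\kappa_r,V_r,Y_r)$ and the last $3k$ values of $Y_r$.

At every time $\tau$, the network uses (8) to compute $\kappa[\tau]$ and to test whether $\tau$ is an $r$-marker. Through gates, it replaces the triple by $(\kappa[\tau],\mathrm{Load}_r(\kappa[\tau]),0)$ if the test returns $1$, and keeps the triple if the test returns $0$. It then applies $\mathrm{Scan}_r$ once. Here $\mathrm{Load}_r$ and $\mathrm{Scan}_r$ are the networks of Lemma 6.1 for the $r$-th file and the parameter $r$. The gate bound $K$ exceeds all keys and volumes.

Near walls, these computations may return meaningless values. We claim that nevertheless, if $z_J\in Q_\mu$ at time $t$ and $\mu$ is good, then

$$Y_{r(\mu)}\big[t-j(\mu)+r(\mu)-1\big]\quad\text{is the sheet containing the record of }\mu.\tag{9}$$

Write $r=r(\mu)$ and $\tau=t-j(\mu)$. Since $u[\tau]<1/2$, we have $x[\tau]\ne0$ and hence $\tau\ge0$. The tests at times $\tau,\dots,\tau+r-1$ involve only samples whose lags at time $t$ lie in $[k,4k)$. As $\mu$ is interior, all these tests are exact, and so is the computation of $\kappa[\tau]=\kappa(\mu)$.

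The first test returns $1$ and erases the previous triple, whatever it was. The other tests return $0$, because $r$-markers are at least $r$ steps apart. The scan thus runs undisturbed for $r$ steps, and Lemma 6.1 gives (9).

*Step 3: The channels.* At time $t$, the network applies (8) to the samples with lags in $[2k,4k)$ and determines $r$ and $j$ by the rule of Section 6.2. It selects the stored value $Y_r[t-j+r-1]$ through gates and extracts its digits. It also runs the quantizers of Lemma 4.3.

For each $i$, it looks up the index of $\mu^i$ in the backup file within the current time step, using a separate copy of Lemma 6.1 with $r=1$. If a record is found, $c_i$ is the code word in that record. Otherwise, $c_i$ is taken from the record in the selected sheet that has leading bit $1$ and the index of $\mu^i$. These choices are made by steps and gates.

Suppose that $\omega_i>0$. Then $\mu^i$ is a cell with $z_J\in Q_{\mu^i}$, and the backup lookup is exact. If $\mu^i$ is bad, this lookup gives $c_i=c(\mu^i)$, and the gates discard the selected sheet. If $\mu^i$ is good, the computed $r$ and $j$ equal $r(\mu^i)$ and $j(\mu^i)$, so (9) gives $c_i=c(\mu^i)$. The channels $(\omega_i,c_i)$ are therefore valid at every $t\ge0$. Lemma 4.4 turns them into an output with the required accuracy.

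*Step 4: Size.* Apart from the Load and Scan networks, the update map is small. Write $r=k2^{-h}$. By Lemmata 6.1 and 6.3, the networks for the good cells have total size

$$O\Big(\sum_r\sqrt{\frac{N_rR}{r}}\Big)+R^{O(1)}=O\Big(\sqrt{\frac Pk}\,\sum_{h\ge0}2^{h/2}(3/4)^{2^h/8}\Big)+R^{O(1)}.$$

The series converges and $k=\Theta(T)$. The $T$ backup copies have total size $O(T\sqrt{P/T^4}+TR)$. Choose $\delta$ so that all terms $R^{O(1)}$ are at most $P^{1/4}$. The size of the RNN is then $O(\sqrt{P/T})$. ∎

## 7 Conclusion

Table 1 collects the results. In each case the RNN attains the lower bound for its unrolled network, even though it produces an output at every step.

| Systems | Networks | RNN | Delay line |
|---|---|---|---|
| ELFM | skip connections, any depth | $\Theta(\sqrt{P/T})$ | $\Omega(\sqrt P)$ |
| ELFM; PLFM for most $\epsilon$ | layered, $2\le L\le P^{1/2-\gamma}$ | $\Theta(P/(LT\log P))$ | $\Omega(P/(L\log P))$ |

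*Table 1: Least number of nonzero weights for accuracy $\epsilon$.*

The savings concern the number of weights. The entropy bound still requires $P-1$ bits in total, and our weights are correspondingly long.

Two exact orders remain open. For ELFM systems and layered networks of unrestricted depth, our results give only $\min_LM_L(\epsilon)=P^{1/2+o(1)}$. We also do not know whether Theorem 6.4 holds for PLFM systems. There, most coordinates have few cells, so the wall estimate in Lemma 6.3 is incompatible with keys that identify few cells.

## A Proofs

### A.1 Proof of (3), (4), and Lemma 4.1

In the ELFM case, $\alpha_\ell=e^{\sigma-b\ell}$. This gives $T=\lceil\sigma/b\rceil$ and the bounds on $\alpha_\ell$ in (5). Hence $\sum_{\ell<T}1/\alpha_\ell=O(1)$, and both $P$ and $NR$ are of order $\prod_{\ell<T}\alpha_\ell$. With $T=\sigma/b+\theta$ and $0\le\theta<1$,

$$\sum_{\ell<T}(\sigma-b\ell)=\frac{\sigma^2}{2b}+\frac\sigma2+\frac{b\theta(1-\theta)}2.$$

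This proves (3) and shows that $\ln P=bT^2/2+O(T)$. The remaining claims follow from $bk(T-k)\le\ln R\le k(bT+2)$.

In the PLFM case, $\alpha_\ell=(T_*/(\ell+1))^p$ with $T_*=(qD/\epsilon)^{1/p}\in(T,T+1]$. For $1\le j\le T$, the inequalities $2\le n_\ell\le2\alpha_\ell$ and $j!\ge(j/e)^j$ give

$$j\le\log\prod_{\ell<j}n_\ell\le j\big(1+p\log(eT_*/j)\big).$$

Taking $j=T$ proves (4). Taking $j=|I|$ and using the monotonicity of $n_\ell$ gives $k\le\log R\le C_p\,\delta\log(1/\delta)\,T$, with $C_p$ depending only on $p$. Finally, $NR=P$ and $n_0=O(T^p)$. ∎

### A.2 An auxiliary result on ReLU networks

**Lemma A.1.** *Let $\phi:[-R,R]^3\to\mathbb R$ have supremum norm and Lipschitz constant at most $R^2$. A network with one hidden layer and size $O(R^{64})$ approximates $\phi$ uniformly to within $R^{-5}$.*

*Proof.* Put $g(y)=R^{-3}\phi(Ry)$ on $[-1,1]^3$ and $\zeta=R^{-8}$. Extend $g$ by reflection to a periodic $1$-Lipschitz function. By Jackson's theorem, a trigonometric polynomial of degree $O(1/\zeta)$ in each variable approximates $g$ to within $\zeta/2$.

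This polynomial has $O(\zeta^{-3})$ terms with bounded coefficients. Each term is a sine or cosine of a linear form that ranges over an interval of length $O(1/\zeta)$. Linear interpolation with $O(\zeta^{-5})$ neurons approximates it to within any fixed multiple of $\zeta^4$. Summing gives error $\zeta$ with $O(\zeta^{-8})$ weights. Rescaling completes the proof. ∎
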